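# A short proof of the constrained minimum output entropy theorem for single-mode phase-insensitive Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Palma *et al.* [*Phys. Rev. Lett.* 118, 160503 (2017)] showed that a thermal state minimizes the output entropy of any single-mode phase-insensitive Gaussian channel among all inputs of a given entropy. In this note, we give a short and elementary proof of that theorem. The entropy of a photon-number distribution is the average of the thermal entropy function over the distribution's tail ratios, and the channel transforms these ratios by an affine map followed by a conditional expectation. For passive inputs, the theorem then follows from two applications of Jensen's inequality. We also prove the reduction to passive inputs, using a trace estimate for a map with two Kraus operators. The proof treats loss, amplification and added noise together, and it needs no assumption on the energy of the input. It is restricted to one mode.

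## I. Introduction

Converse proofs in information theory often require a lower bound on the entropy at a channel's output in terms of the entropy at its input. For classical additive Gaussian noise, the best such bound is attained by Gaussian inputs. For phase-insensitive bosonic Gaussian channels (BGCs), thermal states take that role.

In this note, we give a new proof of the following statement.

**Theorem 1.** *Let $\Phi$ be a single-mode gauge-covariant or gauge-contravariant BGC, and let $0\le S_0<\infty$. Among all states $\rho$ with von Neumann entropy $S(\rho)\ge S_0$, the output entropy $S(\Phi(\rho))$ is smallest for the thermal state of mean photon number $g^{-1}(S_0)$, where*
$$g(x)=(x+1)\ln(x+1)-x\ln x .$$

Qi, Wilde and Guha [1] approached this statement through an infinitesimal version and Lagrange multipliers, following the solution for the pure-loss channel [2]. Amplification left them with a possible non-thermal critical point, which they could not exclude. The theorem was proved by De Palma, Trevisan and Giovannetti [3]. Beigi and Rahimi-Keshari [4] later gave a second proof, for inputs of finite energy.

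Our argument is as follows. For a random photon number $N$ with a non-increasing distribution, define the *tail ratios* $x_n=\Pr(N>n)/\Pr(N=n)$. Let $K$ be the photon number at the output, with tail ratios $x'_k$. If the channel changes mean photon numbers by $\bar n\mapsto\tau\bar n+\nu$, then
$$H(N)=\mathbb E\,g(x_N),\qquad H(K)=\mathbb E\,g(x'_K),\qquad x'_K=\mathbb E[\tau x_N+\nu\mid K],$$
where $H$ is the Shannon entropy. Jensen's inequality turns these identities into the sharp bound. No variational problem, logarithmic Sobolev inequality or derivative of the output entropy is involved.

Section II reviews earlier work and says what we take from it. Section III describes the channels and restates the theorem as an explicit inequality. Section IV reduces that inequality to passive inputs, and Section V proves it. Section VI covers gauge-contravariant channels, and Section VII concludes.

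## II. Background

The classical statement above follows from Shannon's entropy power inequality [5]. Its bosonic counterpart, the entropy photon-number inequality (EPnI), was conjectured by Guha, Erkmen and Shapiro [6]. Output entropy bounds of this type enter the converse theorems for bosonic broadcast and trade-off coding [7], [8].

The case $S_0=0$ of Theorem 1 was settled in [9], and an infinitesimal formulation of the general case was given in [10]. The first proof of Theorem 1 [3] rests on three other papers:

- the majorization theorem for passive states [11], proved through differential inequalities for the output eigenvalues;
- the Lagrange multiplier analysis of the pure-loss channel [2];
- the determination of the $p\to q$ norms of the quantum-limited amplifier [12], from which the entropy bound is extracted as $p,q\to1$.

The simplest earlier proof that we know, and the closest to ours, is that of Beigi and Rahimi-Keshari [4]. They prove a "meta" logarithmic Sobolev inequality for the generator of the channel. They do so by rearranging the state and then viewing a geometric distribution as the time of first success in Bernoulli trials. The entropy bound is deduced from this infinitesimal inequality. Our Lemma 3 expresses the same Bernoulli-trial idea. The new ingredient is Lemma 4, which gives the exact action of the whole channel on the odds of those trials. It replaces both the logarithmic Sobolev inequality and the passage from infinitesimal to finite time, and so we need no regularity or energy assumption.

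The other ingredients also have precedents. The majorization result of Section IV is due to [11], and we give a shorter proof of it. The one-step estimate behind that proof is a bosonic version of one that Abreu [13] iterates for spin channels. Convexity statements like Lemma 5 are familiar from capacity converses [7], [8]. Combining such a convexity property with conditioning is the pattern of Wyner and Ziv's proof of Mrs. Gerber's lemma [14].

For several modes, a recent preprint [15] announces the EPnI for finite-energy inputs, and with it the entropy bound for thermal attenuators. Beigi and Mehrabi [16] derive finite-energy multimode bounds for additive noise and for a range of attenuators from qubit inequalities. As they point out, the beam-splitter EPnI does not directly give the bound for amplifiers. We use neither result.

## III. Set up and main results

Let $a$ be the annihilation operator of one mode, so that $[a,a^\dagger]=1$. Let $\hat n=a^\dagger a$, and let $\{|n\rangle\}_{n\ge0}$ be the Fock basis. A state is determined by its characteristic function $\chi_\rho(\xi)=\operatorname{Tr}(\rho\,e^{\xi a^\dagger-\xi^*a})$. Up to a phase rotation, which does not affect entropies, a gauge-covariant BGC acts as
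$$\chi_{\Phi(\rho)}(\xi)=\chi_\rho(\sqrt\tau\,\xi)\,e^{-y|\xi|^2/2},\qquad y\ge|\tau-1| . \tag{III.1}$$
We take $\tau>0$, since for $\tau=0$ the output does not depend on the input. With $\nu=(y+\tau-1)/2$, the condition on $y$ becomes
$$\nu\ge0,\qquad \nu+1\ge\tau . \tag{III.2}$$

The thermal state
$$\rho^{\rm th}_{\bar n}=\sum_{n\ge0}\frac{\bar n^n}{(\bar n+1)^{n+1}}|n\rangle\langle n|$$
has entropy $g(\bar n)$ and characteristic function $e^{-(2\bar n+1)|\xi|^2/2}$. Hence $\Phi(\rho^{\rm th}_{\bar n})=\rho^{\rm th}_{\tau\bar n+\nu}$. The function $g$ is an increasing, concave bijection of $[0,\infty)$.

The pure-loss channel $\mathcal E_\eta$ has $(\tau,y)=(\eta,1-\eta)$, and the quantum-limited amplifier $\mathcal A_\kappa$ has $(\tau,y)=(\kappa,\kappa-1)$. Substitution in (III.1) gives
$$\Phi=\mathcal A_\kappa\circ\mathcal E_\eta,\qquad \kappa=\nu+1\ge1,\quad \eta=\tau/\kappa\le1 . \tag{III.3}$$
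The only further facts about Gaussian channels that we quote are the standard Kraus forms [17]:
$$
\begin{aligned}
\mathcal E_\eta(X)&=\sum_{l\ge0}\frac{(1-\eta)^l}{l!}\,\eta^{\hat n/2}a^lXa^{\dagger l}\eta^{\hat n/2},\\
\mathcal A_\kappa(X)&=\frac1\kappa\sum_{l\ge0}\frac{(1-1/\kappa)^l}{l!}\,a^{\dagger l}\kappa^{-\hat n/2}X\kappa^{-\hat n/2}a^l .
\end{aligned}\tag{III.4}
$$
They have two consequences that we need.

First, $X(t)=\mathcal E_{e^{-t}}(X)$ and $X(t)=\mathcal A_{e^t}(X)$ satisfy, entry by entry in the Fock basis, the master equation
$$\frac{d}{dt}X(t)=\mathcal L_b(X(t)),\qquad \mathcal L_b(X)=bXb^\dagger-\tfrac12\big(b^\dagger bX+Xb^\dagger b\big), \tag{III.5}$$
with $b=a$ and $b=a^\dagger$, respectively.

Second, $\Phi(|n\rangle\langle n|)=\sum_kW(k|n)\,|k\rangle\langle k|$ for a classical channel $W$. For $\mathcal E_\eta$ this distribution is binomial, with $\sum_kW(k|n)(1-u)^k=(1-\eta u)^n$. For $\mathcal A_\kappa$ it is negative binomial, and the same sum equals $(1-u)^n/(1+(\kappa-1)u)^{n+1}$. Composing the two as in (III.3), we obtain for $0<u<1$
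$$\sum_{k\ge0}W(k|n)(1-u)^k=\frac{(1-v)^n}{1+\nu u},\qquad v=\frac{\tau u}{1+\nu u}\in(0,1). \tag{III.6}$$

We can now state the gauge-covariant part of Theorem 1 explicitly. Define the increasing function
$$f(s)=g\big(\tau g^{-1}(s)+\nu\big),\qquad f(\infty)=\infty .$$

**Theorem 2.** *For the single-mode channel (III.1) with $\tau>0$ and every state $\rho$,*
$$S(\Phi(\rho))\ge f(S(\rho)), \tag{III.7}$$
*with equality for thermal states.*

The equality for thermal states was checked above. The next two sections prove the inequality.

## IV. Reduction to passive states

Let $X$ be a positive trace-class operator with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. Its passive rearrangement is $X^\downarrow=\sum_n\lambda_n|n\rangle\langle n|$. For an integer $k\ge0$, let $\Pi_k$ project onto $\mathcal H_k=\operatorname{span}\{|0\rangle,\dots,|k-1\rangle\}$. We interpolate linearly between integers:
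$$\Pi_{k+\theta}=\Pi_k+\theta|k\rangle\langle k|,\qquad 0\le\theta\le1 .$$
For real $r\ge0$, put
$$s_r(X)=\max\{\operatorname{Tr}(QX):0\le Q\le I,\ \operatorname{Tr}Q\le r\}=\operatorname{Tr}(\Pi_rX^\downarrow). \tag{IV.1}$$
The second equality is Ky Fan's principle, and it follows by evaluating the trace in an eigenbasis of $X$.

For positive trace-class $X$ and $Y$, we write
$$X\lhd Y\quad\text{if}\quad s_r(X)\le\operatorname{Tr}(\Pi_rY)\ \text{ for all }r\ge0 . \tag{IV.2}$$
Both sides are affine between consecutive integers, so it suffices to check integer $r$. The relation is preserved under trace-norm limits, and $\rho\lhd\rho^\downarrow$ for every state $\rho$.

We first consider one discrete step of (III.5) in finite dimension. Fix $b\in\{a,a^\dagger\}$, an integer $d\ge1$, and $0<\epsilon\le1/d$. On $\mathcal H_d$, the operator $b^\dagger b$ is diagonal with entries at most $d$, so $M=(I-\epsilon b^\dagger b)^{1/2}$ is defined there. For $X$ supported on $\mathcal H_d$, let
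$$T_\epsilon(X)=MXM+\epsilon\,\Pi_d\,bXb^\dagger\,\Pi_d .$$

**Lemma 1.** *If $X$ and $Y$ are supported on $\mathcal H_d$ and $X\lhd Y$, then $T_\epsilon(X)\lhd T_\epsilon(Y)$.*

*Proof.* It suffices to check (IV.2) at the integers $1\le k\le d$. Let $c=1+\epsilon[b,b^\dagger]$, which is $1+\epsilon$ for $b=a$ and $1-\epsilon$ for $b=a^\dagger$.

The map $T_\epsilon$ is positive and does not increase the trace. Also $T_\epsilon(\Pi_d)\le c\,\Pi_d$, because $b\Pi_db^\dagger\le bb^\dagger$. So if $0\le Q\le I$ and $\operatorname{Tr}Q\le k$, the adjoint map satisfies
$$0\le T_\epsilon^*(Q)\le I,\qquad \operatorname{Tr}T^*_\epsilon(Q)=\operatorname{Tr}\big(Q\,T_\epsilon(\Pi_d)\big)\le ck .$$
By (IV.1), this gives $s_k(T_\epsilon(X))\le s_{ck}(X)$.

Next, $T_\epsilon$ moves diagonal weight only between neighboring levels. For $b=a$, the first $k$ levels together gain $\epsilon k\langle k|Y|k\rangle$. For $b=a^\dagger$, they lose $\epsilon k\langle k-1|Y|k-1\rangle$. Since $\epsilon k\le1$, in both cases $\operatorname{Tr}(\Pi_kT_\epsilon(Y))=\operatorname{Tr}(\Pi_{ck}Y)$. Therefore
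$$s_k(T_\epsilon(X))\le s_{ck}(X)\le\operatorname{Tr}(\Pi_{ck}Y)=\operatorname{Tr}(\Pi_kT_\epsilon(Y)).\qquad\blacksquare$$

**Lemma 2.** *If $X\lhd Y$, then $\Phi(X)\lhd\Phi(Y)$. Consequently, $S(\Phi(\rho))\ge S(\Phi(\rho^\downarrow))$ for every state $\rho$.*

*Proof.* By (III.3), it suffices to prove the first claim for $\Psi_t=\mathcal E_{e^{-t}}$ and for $\Psi_t=\mathcal A_{e^t}$, with $t>0$. Write $X_d=\Pi_dX\Pi_d$, and similarly $Y_d$. Then $X_d\lhd Y_d$, because for $k\le d$ we have $s_k(X_d)\le s_k(X)$ and $\operatorname{Tr}(\Pi_kY_d)=\operatorname{Tr}(\Pi_kY)$.

The block $Z(t)=\Pi_d\Psi_t(X_d)\Pi_d$ solves the finite linear system $\dot Z=\Pi_d\mathcal L_b(Z)\Pi_d$. For loss, this holds because $\Psi_t(X_d)$ remains supported on $\mathcal H_d$. For amplification, it holds because the equation (III.5) for the $(m,n)$ entry involves only the entries $(m,n)$ and $(m-1,n-1)$. Since $T_\epsilon(Z)=Z+\epsilon\,\Pi_d\mathcal L_b(Z)\Pi_d+O(\epsilon^2)$, the product formula for the matrix exponential gives
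$$\Pi_d\Psi_t(X_d)\Pi_d=\lim_{j\to\infty}(T_{t/j})^j(X_d),$$
and likewise for $Y_d$. Lemma 1 now yields $\Pi_d\Psi_t(X_d)\Pi_d\lhd\Pi_d\Psi_t(Y_d)\Pi_d$. As $d\to\infty$, the two sides converge in trace norm to $\Psi_t(X)$ and $\Psi_t(Y)$. This proves the first claim.

Applying it to $\rho\lhd\rho^\downarrow$, we find
$$s_k(\Phi(\rho))\le\operatorname{Tr}\big(\Pi_k\Phi(\rho^\downarrow)\big)\le s_k(\Phi(\rho^\downarrow))\quad\text{for all }k .$$
Thus $\Phi(\rho^\downarrow)$ majorizes $\Phi(\rho)$, and the second claim is the Schur concavity of entropy. This property holds in infinite dimension, including for infinite entropies, because every state $\sigma$ satisfies
$$S(\sigma)=\int_0^1\big[1-w-\operatorname{Tr}(\sigma-w)_+\big]\frac{dw}{w},\qquad \operatorname{Tr}(\sigma-w)_+=\sup_k\,[s_k(\sigma)-kw].\qquad\blacksquare$$

## V. Proof of Theorem 2

Write $\rho^\downarrow=\sum_np_n|n\rangle\langle n|$. Let $N$ have distribution $p$, and let $K$ be the output of the classical channel $W$ on input $N$. Then $K$ has distribution $q_k=\sum_nW(k|n)p_n$, and
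$$S(\rho)=H(N),\qquad S(\Phi(\rho^\downarrow))=H(K).$$
Define the tails and the tail ratios
$$R_n=\sum_{m>n}p_m,\quad x_n=\frac{R_n}{p_n},\qquad R'_k=\sum_{m>k}q_m,\quad x'_k=\frac{R'_k}{q_k},$$
where a ratio is set to zero if its denominator vanishes. Since $p$ is non-increasing, $p_n=0$ forces $R_n=0$. Hence $R_n=p_nx_n$ for every $n$. For a thermal state, $x_N$ is constant and equals the mean photon number.

**Lemma 3.** *We have $H(N)=\mathbb E\,g(x_N)$ and $H(K)=\mathbb E\,g(x'_K)$, with values in $[0,\infty]$.*

*Proof.* Since $p_n+R_n=R_{n-1}$, the definition of $g$ gives
$$p_n\,g(x_n)=-p_n\ln p_n+R_{n-1}\ln R_{n-1}-R_n\ln R_n .$$
This also holds when $p_n=0$. On summing over $n$, the last two terms telescope to zero, because $R_{-1}=1$ and $R_n\to0$. The same computation applies to $q$. $\blacksquare$

**Lemma 4.** *We have $x'_K=\mathbb E[\tau x_N+\nu\mid K]$.*

*Proof.* Since $R_n=p_nx_n$, it suffices to show that for every $k$,
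$$R'_k=\sum_nW(k|n)\,(\tau R_n+\nu p_n). \tag{V.1}$$
For $0<u<1$, let $G_p(u)=\sum_np_n(1-u)^n$, and define $G_q$ in the same way. Summing geometric series gives
$$\sum_nR_n(1-u)^n=\frac{1-G_p(u)}{u},\qquad \sum_kR'_k(1-u)^k=\frac{1-G_q(u)}{u}. \tag{V.2}$$
With $v=\tau u/(1+\nu u)$, Eq. (III.6) gives $G_p(v)=(1+\nu u)G_q(u)$.

Now multiply the right side of (V.1) by $(1-u)^k$ and sum over $k$. All terms are nonnegative, so we may exchange the sums. By (III.6) and (V.2), the result is
$$\frac1{1+\nu u}\left[\tau\,\frac{1-G_p(v)}{v}+\nu G_p(v)\right]=\frac{1-G_p(v)}{u}+\nu G_q(u)=\frac{1-G_q(u)}{u}.$$
By (V.2), the two sides of (V.1) have the same generating function, so they are equal. $\blacksquare$

For pure loss, (V.1) has a direct meaning. Send the photons through one at a time. More than $k$ of them survive exactly when some photon is the $(k+1)$st survivor. The $(n+1)$st photon exists and is that survivor with probability $R_n\,W(k|n)\,\eta$.

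**Lemma 5.** *The function $f$ is convex on $[0,\infty)$.*

*Proof.* Let $x>0$ and $z=\tau x+\nu$. Since $f$ is continuous, it suffices to show that $f'(g(x))=\tau g'(z)/g'(x)$ is non-decreasing in $x$. We have $g'(x)=\ln(1+1/x)$ and $g''(x)=-1/[x(x+1)]$. Taking the logarithmic derivative, we see that the required inequality is
$$z(z+1)\,g'(z)\ge\tau\,x(x+1)\,g'(x). \tag{V.3}$$
The bounds $1/(x+1)<\ln(1+1/x)<1/x$ show that $xg'(x)$ is increasing and that $(x+1)g'(x)$ is decreasing. By (III.2), we also have $z\ge\tau x$ and $z+1\ge\tau(x+1)$.

If $z\ge x$, multiply $zg'(z)\ge xg'(x)$ by $z+1\ge\tau(x+1)$. If $z\le x$, multiply $(z+1)g'(z)\ge(x+1)g'(x)$ by $z\ge\tau x$. In either case we obtain (V.3). $\blacksquare$

*Proof of Theorem 2.* Combining the lemmas,
$$
\begin{aligned}
S(\Phi(\rho))\ \ge\ H(K)&=\mathbb E\,g\big(\mathbb E[\tau x_N+\nu\mid K]\big)&&\text{(Lemmas 2, 3 and 4)}\\
&\ge\mathbb E\,g(\tau x_N+\nu)&&\text{($g$ is concave)}\\
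&=\mathbb E\,f\big(g(x_N)\big)\\
&\ge f\big(\mathbb E\,g(x_N)\big)&&\text{(Lemma 5)}\\
&=f(S(\rho))&&\text{(Lemma 3).}
\end{aligned}
$$
The last inequality remains valid when $\mathbb E\,g(x_N)=\infty$, since $f$ lies above a tangent line of positive slope. $\blacksquare$

## VI. Extension to single-mode gauge-contravariant BGCs

We use transposition, as suggested in [1]. A gauge-contravariant BGC acts as
$$\chi_{\tilde\Phi(\rho)}(\xi)=\chi_\rho\big(-\sqrt{|\tau|}\,\xi^*\big)\,e^{-y|\xi|^2/2},\qquad\tau<0,\quad y\ge|\tau|+1 .$$
The parameters $(|\tau|,y)$ satisfy the condition in (III.1), so they define a gauge-covariant channel $\Phi$. Transposition in the Fock basis exchanges $a$ and $a^\dagger$, which gives $\chi_{\rho^T}(\xi)=\chi_\rho(-\xi^*)$. Hence $\tilde\Phi(\rho)=\Phi(\rho^T)$.

Transposition preserves entropy and fixes every thermal state. Theorem 2 therefore gives
$$S(\tilde\Phi(\rho))\ge g\!\left(|\tau|\,g^{-1}(S(\rho))+\frac{y+|\tau|-1}{2}\right),$$
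with equality for thermal states. The right sides of this bound and of (III.7) both increase with $S(\rho)$. This completes the proof of Theorem 1. $\blacksquare$

## VII. Conclusion

We have given an elementary proof that thermal states minimize the output entropy of every single-mode phase-insensitive BGC under an input entropy constraint. The noncommutative part of the argument is the one-step estimate of Lemma 1. The classical part is the identity (V.1), which says that tail ratios transform, on conditional average, like mean photon numbers.

The infinitesimal statement studied in [1] is a consequence. Along a semigroup of gauge-covariant channels, the two sides of (III.7) agree at $t=0$. For $0<S(\rho)<\infty$, the lower right derivative of the output entropy at $t=0$ is therefore at least its value for the thermal state of the same entropy.

The argument does not address entangled inputs to several modes. Both Lemma 1 and the tail ratios rely on the Fock states forming a single chain. It would be interesting to find a substitute for the tail ratios that applies without this ordering.
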